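\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Bnd}{\mathrm{Bnd}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ed}{\epsilon_{\mathrm{dyn}}}
\newcommand{\gd}{\gamma_{\mathrm{dyn}}}
\newcommand{\gs}{\gamma_{\mathrm{safe}}}
\newcommand{\gu}{\gamma_{\mathrm{unsafe}}}
\newcommand{\Zs}{Z_{\mathrm{safe}}}
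\newcommand{\Zu}{\underline{Z}_{\mathrm{safe}}}

\title{Certifying Learned Output Feedback Barrier Functions\\ without a Margin in the Dynamics Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust output control barrier functions (ROCBFs) can be learned by imposing a barrier inequality at finitely many expert demonstrations. The existing correctness guarantee needs this inequality to hold with a margin that grows with the Lipschitz constant of the unknown sensor and does not vanish as the data become dense. We show that this margin can be dropped. Consider a time-invariant control-affine system with $n$ states, $m$ inputs in a convex set, a constant bound $\Delta>0$ on the estimation error, and valid Lipschitz bounds in the learning problem. Suppose that the demonstrated state estimates form an $\epsilon$-net of a layer around the boundary of the compact learned set, with $\epsilon<\kappa\Delta$. Then the sampled inequalities with zero margin imply that a locally Lipschitz output feedback law keeps this set invariant. The constant $\kappa>0$ is explicit and involves no Lipschitz constant. It equals $1/8$ for $m=1$, and $1/\kappa=O(\min\{n,m\}\,m^2\log^2 m)$ for $m\ge2$ and the Euclidean norm. For this norm and a positive margin, we further show that the sampling error and the estimation error add in quadrature. Counterexamples show that, for each fixed $n\ge 2$, the resulting Euclidean condition on $\epsilon$ is optimal up to a constant and a factor $\log^2(m+1)$.
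\end{abstract}

\section{Introduction}

A vehicle that steers from camera images has to be kept safe although its state is never observed. A barrier function for such a system must tolerate errors in the model and in the state estimator. If the barrier function is learned from expert demonstrations, there is a third source of error, because the barrier inequality is enforced at only finitely many points. The usual remedy is to pay for these errors separately, with one term for the estimation error and an additional margin for the gaps between datapoints. A large margin can make the learning problem infeasible, while a small one has to be compensated by many demonstrations. In this paper, we show that the additional margin is unnecessary for time-invariant control-affine systems with a convex input set. The term that protects against a uniformly bounded estimation error also covers the gaps in the data, as long as they are smaller than a fixed fraction of the error bound.

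\subsection{Related Work}

Control barrier functions (CBFs) turn forward invariance into a pointwise constraint on the input \cite{ames}. Measurement-robust CBFs \cite{dean} evaluate this constraint at a state estimate and tighten it by the product of a Lipschitz constant and the error bound. The ROCBFs of Lindemann et al.\ \cite{source} additionally account for model errors.

\textbf{CBFs under estimation errors:} Recent alternatives include the robustified inequality in \cite{rcbf}, the backup construction in \cite{backup}, and the learned filter in \cite{rober}. The authors in \cite{tan} impose the untightened constraint at all states that are consistent with the estimate. They show that convexifying the set of constraint coefficients is lossless, and they compute inputs by duality when the constraint is feasible. In \cite{recursive}, feasibility is obtained on a subset of the safe set for single-input systems under a sign condition on iterated Lie derivatives. Our question is when feasibility follows from finitely many samples.

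\textbf{Certifying learned CBFs:} Deterministic guarantees for CBFs learned from demonstrations were derived in \cite{robey} and extended to output feedback in \cite{source}, which is the work closest to ours. These results, and the Lipschitz methods surveyed in \cite{dawson}, bound the covering radius of the data by a margin divided by a Lipschitz constant. The work in \cite{mulagaleti} allows coarser samples in the interior of the safe set, but retains this ratio at its boundary. Other approaches use error bounds on a triangulation \cite{cpa}, assume a monotone system \cite{alavi}, or give probabilistic guarantees \cite{boffi}. We are not aware of an earlier result for general control-affine systems in which the admissible covering radius remains positive at zero margin.

\subsection{Contributions}

We keep the learning problem of \cite{source} and improve its correctness theorem \cite[Theorem~2]{source}. To describe the result, take a time-invariant model and a constant error bound $\Delta>0$. The theorem in \cite{source} requires the covering radius $\epsilon$ and the margin $\gd$ to satisfy
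\begin{align}\label{eq:old}
\gd\ge \Lip_q\,\Lip_Y\,(\epsilon+\Delta),
\end{align}
where $\Lip_q$ and $\Lip_Y$ are Lipschitz constants of the constraint function and of the unknown sensor. Let $L$ be the Lipschitz bound that is used in the learning problem, and put $R:=\Delta+\gd/L$. In Theorem~\ref{thm:main}, we replace \eqref{eq:old} by
\begin{align*}
\epsilon<\kappa\Delta+\gd/L\qquad\text{or, for the Euclidean norm,}\qquad \sqrt{\epsilon^2+\Delta^2}<R.
\end{align*}
The first condition admits $\gd=0$ and even slightly negative margins. Neither condition involves the sensor, which need not be injective. We also construct a safe locally Lipschitz control law, whereas a continuous safe law is assumed to exist in \cite{source}. Theorem~\ref{thm:lower} is a converse for the Euclidean norm, $n\ge2$ and $\gd\ge0$: invariance can fail once $\epsilon$ exceeds a constant multiple of $\sqrt{R^2-\Delta^2}+\Delta/m^2$.

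Our setting differs from \cite{source} in four respects. We assume that the input set is convex. We need $L$ to be valid within distance $2\Delta+\epsilon$ of a datapoint rather than $\Delta$. The data have to cover a layer around the boundary of the learned set, which is automatic for convex sets and the Euclidean norm. Finally, between the samples we certify the exact robust barrier inequality instead of its Lipschitz tightening, which gives the same safety conclusion.

The main tool is an approximate mean value theorem for finite-dimensional spaces of Lipschitz functions (Lemma~\ref{lem:mean}). Its two-point case is related to the fact that spheres of finite-dimensional normed spaces have girth larger than four \cite{girth}. Its proof uses a determinant argument of the kind that bounds the eluder dimension of linear classes \cite{russo}. The quadrature condition rests on the combination of Helly's theorem with a variance identity, familiar from proofs of Kirszbraun's theorem \cite{kirszbraun}.

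\section{Background and Problem Formulation}

Following \cite{source}, we consider the system
\begin{align}\label{eq:system}
\dot x=F(x,t)+G(x,t)u,\qquad y=Y(x),\qquad u=U(y,t),
\end{align}
with state $x\in\RR^n$, output $y\in\RR^p$, and input in a convex set $\cU\subseteq\RR^m$. A geometric safe set $\cS\subseteq\RR^n$ is given, and we work in a bounded open set $\cD\subseteq\cS$ that is specified in Section~\ref{sec:data}. We write $\|\cdot\|$ for a norm and for the induced matrix norm, $\|\cdot\|_\star$ for the dual norm, $\cB_r(z)$ for a closed ball, $\bd$ for the boundary, and $\oplus$ for the Minkowski sum. A finite set is an $\epsilon$-net of $\cA$ if the balls of radius $\epsilon$ around its elements cover $\cA$.

We call a function of $(x,t)$ \emph{regular} if it is locally Lipschitz in $x$, locally uniformly in $t$, and piecewise continuous in $t$. The latter means that, for some times $0=\tau_0<\tau_1<\dots\to\infty$, its restriction to each $\RR^n\times[\tau_j,\tau_{j+1})$ extends continuously to the closure.

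\begin{assumption}\label{ass:model}
The unknown functions $F,G$ are regular. There are known regular functions $\hat F,\hat G,\Delta_F,\Delta_G$ with $\|\hat F-F\|\le\Delta_F$ and $\|\hat G-G\|\le\Delta_G$ everywhere.
\end{assumption}

\begin{assumption}\label{ass:sensor}
The unknown sensor $Y$ is locally Lipschitz. There are a known locally Lipschitz estimator $\hat X:\RR^p\to\RR^n$, a known function $\Delta_X$, and a known constant $\Delta>0$ with
\[
\|\hat X(Y(x))-x\|\le\Delta_X(Y(x))\le\Delta\quad\text{for all }x\in\cD.
\]
\end{assumption}

\begin{definition}
A control law $U$ renders a set $\cC\subseteq\cD$ \emph{robustly invariant} if, for all $F,G,Y$ that satisfy Assumptions~\ref{ass:model} and~\ref{ass:sensor}, every maximal solution of \eqref{eq:system} with $x(0)\in\cC$ exists and lies in $\cC$ for all $t\ge0$.
\end{definition}

\begin{problem}
Let a function $h$ be learned from expert demonstrations $\{(y_i,t_i,u_i)\}_{i=1}^N$ with $u_i\in\cU$. Determine how dense the demonstrations must be so that some control law renders
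\begin{align}\label{eq:C}
\cC:=\{x\in\cD\mid h(x)\ge0\}
\end{align}
robustly invariant.
\end{problem}

All proofs are collected in the appendix.

\section{The Exact Robust Barrier Condition}

Let $h:\RR^n\to\RR$ be twice continuously differentiable, and let $\alpha:\RR\to\RR$ be locally Lipschitz and strictly increasing with $\alpha(0)=0$. As in \cite{source}, define
\begin{align*}
B(x,t,u):={}&\langle\nabla h(x),\hat F(x,t)+\hat G(x,t)u\rangle+\alpha(h(x))\\
&-\|\nabla h(x)\|_\star\big(\Delta_F(x,t)+\Delta_G(x,t)\|u\|\big).
\end{align*}
By Assumption~\ref{ass:model}, we have
\begin{align}\label{eq:B}
\langle\nabla h(x),F(x,t)+G(x,t)u\rangle+\alpha(h(x))\ge B(x,t,u).
\end{align}
Two properties of $B$ drive our results. First, $B$ is concave in $u$. Second, $B$ is affine in $(u,\|u\|)$. For fixed $t$, all functions $B(\cdot,t,u)$ therefore lie in one linear space of dimension at most $m+2$.

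\begin{definition}
The function $h$ satisfies the \emph{exact robust barrier condition} on a compact set $\cA$ if there are $\eta>0$ and a nonempty compact convex set $\cU_0\subseteq\cU$ such that, for each $(z,t)\in\RR^n\times\RR_{\ge0}$, some $u\in\cU_0$ satisfies
\begin{align}\label{eq:exact}
B(x,t,u)\ge\eta\quad\text{for all }x\in\cA\cap\cB_\Delta(z).
\end{align}
\end{definition}

Here $z$ plays the role of the state estimate. Inequalities of this type are the starting point of \cite{source,tan,recursive}. The next result is a standard consequence, obtained with a partition of unity as in \cite{artstein}.

\begin{theorem}\label{thm:inv}
Let the set $\cC$ in \eqref{eq:C} be compact, and let $h$ satisfy the exact robust barrier condition on a compact set $\cA\supseteq\bd(\cC)$. Then there is a regular function $\psi:\RR^n\times\RR_{\ge0}\to\cU$ such that $B(x,t,\psi(z,t))>0$ whenever $x\in\cA\cap\cB_\Delta(z)$. For every such $\psi$, the law $U(y,t):=\psi(\hat X(y),t)$ renders $\cC$ robustly invariant.
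\end{theorem}

\section{Certifying Barrier Functions Learned from Demonstrations}

We first recall the datasets and the optimization problem of \cite{source}. We then derive conditions under which each feasible solution meets the hypotheses of Theorem~\ref{thm:inv}.

\subsection{The Datasets}\label{sec:data}

Let $x_i:=\hat X(y_i)$ and $\Zs:=\{x_1,\dots,x_N\}$. For some $\epsilon>0$, the set $\cD$ is the interior of $\bigcup_i\cB_\epsilon(x_i)$, and we assume $\cD\subseteq\cS$. For some $\sigma>0$, the layer $\cN:=(\bd(\cD)\oplus\cB_\sigma(0))\setminus\cD$ is labeled unsafe, and $Z_\cN\subseteq\cN$ is an $\epsilon_\cN$-net of $\cN$. The points in $Z_\cN$ are synthetic and require no expert. We also fix a nonempty subset $\Zu\subseteq\Zs$ and put $\underline\cD:=\Zu\oplus\cB_\epsilon(0)$.

\subsection{The Constrained Optimization Problem}

Given constants $L_i>0$, the learning problem minimizes a norm of $h$ over a class of twice continuously differentiable functions subject to
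\begin{subequations}\label{eq:opt}
\begin{align}
h(x)&\ge\gs&&\text{for all }x\in\Zu,\label{eq:safe}\\
h(x)&\le-\gu&&\text{for all }x\in Z_\cN,\label{eq:unsafe}\\
B(x_i,t_i,u_i)-L_i\Delta_X(y_i)&\ge\gd&&\text{for }i=1,\dots,N.\label{eq:dyn}
\end{align}
\end{subequations}
The left-hand side of the \emph{dynamics constraint} \eqref{eq:dyn} is called $q(y_i,t_i,u_i)$ in \cite{source}, and $L_i$ is the value of the Lipschitz surrogate used there. We take $\gs,\gu>0$, but we allow any $\gd\in\RR$.

\subsection{Conditions guaranteeing safety}

\subsubsection{Guaranteeing $\underline\cD\subseteq\cC\subset\cS$}

This step concerns only the values of $h$, and we take it from \cite[Propositions~1 and~2]{source}. Let $\Lip_h(x,r)$ be the Lipschitz constant of $h$ on $\cB_r(x)$.

\begin{proposition}\label{prop:geo}
Let $h$ satisfy \eqref{eq:safe} and \eqref{eq:unsafe}. If
\begin{align}\label{eq:geo1}
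\epsilon_\cN\,\Lip_h(x,\epsilon_\cN)<\gu\quad\text{for all }x\in Z_\cN,
\end{align}
then $\cC$ is a nonempty compact subset of $\cD$. If in addition
\begin{align}\label{eq:geo2}
\epsilon\,\Lip_h(x,\epsilon)\le\gs\quad\text{for all }x\in\Zu,
\end{align}
then $\underline\cD\subseteq\cC$.
\end{proposition}

\subsubsection{An approximate mean value theorem}

Let $\mu$ be a probability measure on a ball of radius $\Delta$, and write $\mu f$ for the mean of a function $f$. The value of $f$ at the center differs from $\mu f$ by at most $\Delta\,\Lip(f)$. We show that a better point exists when $f$ ranges over a finite-dimensional space. Put $K:=\lceil4(m+3)\ln(m+3)\rceil$ and
\begin{align}\label{eq:kappa}
\kappa:=\begin{cases}
1/8&\text{if }m=1,\\
\big(50000\,\min\{n,m\}\,K^2\big)^{-1}&\text{if }m\ge2\text{ and the norm on $\RR^n$ is Euclidean},\\
16^{-2K}&\text{otherwise.}
\end{cases}
\end{align}

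\begin{lemma}\label{lem:mean}
Let $\cB\subset\RR^n$ be a ball of radius $\Delta$, and let $\cV$ be a linear space of Lipschitz functions on $\cB$ with $\dim\cV\le m+2$. Let $\mu$ be a probability measure on points $a_0,\dots,a_m\in\cB$. Then there is a point $w\in\cB$ such that
\begin{align}\label{eq:mean}
f(w)-\mu f\le(1-\kappa)\,\Delta\,\Lip(f)\quad\text{for all }f\in\cV.
\end{align}
For the Euclidean norm, $w$ can be chosen in $\conv\{a_0,\dots,a_m\}$. For any other norm, it can be chosen within distance $\Delta$ of some $a_k$.
\end{lemma}

\subsubsection{Guaranteeing the exact robust barrier condition}

The saving $\kappa\Delta$ in Lemma~\ref{lem:mean} can be spent on the distance from $w$ to the nearest datapoint. The data hence have to cover the possible locations of $w$. For a compact set $\cA$, define
\begin{align*}
\cA^\sharp:=\begin{cases}
\bigcup_{z\in\RR^n}\conv(\cA\cap\cB_\Delta(z))&\text{for the Euclidean norm},\\
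\cA\oplus\cB_\Delta(0)&\text{otherwise.}
\end{cases}
\end{align*}
The first set is the restricted convex hull studied in \cite{attali}. It is contained in $\cA\oplus\cB_\Delta(0)$, because a probability measure on a Euclidean ball of radius $\Delta$ has variance at most $\Delta^2$.

\begin{assumption}\label{ass:data}
The set $\Zs$ is an $\ed$-net of $\cA^\sharp$. For all $i$ and $t$, the function $B(\cdot,t,u_i)$ is $L_i$-Lipschitz on $\cB_{2\Delta+\ed}(x_i)$, and $B(x_i,t,u_i)\ge B(x_i,t_i,u_i)-\Bnd_i$.
\end{assumption}

For $\cA\subseteq\cC$, the net condition always holds with $\ed=\epsilon+\Delta$. It holds with $\ed=\epsilon$ if $\cA^\sharp\subseteq\cD$, e.g., if the norm is Euclidean and $\cC$ is convex. For a time-invariant model, we take $\Bnd_i=0$. We summarize the strength of the constraints \eqref{eq:dyn} by the length
\begin{align}\label{eq:R}
R:=\min_i\Big(\Delta_X(y_i)+\frac{\gd-\Bnd_i}{L_i}\Big).
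\end{align}

\begin{proposition}\label{prop:dyn}
Let $h$ satisfy \eqref{eq:dyn}, and let Assumption~\ref{ass:data} hold for a compact set $\cA$. Suppose that
\begin{align}\label{eq:a}
\ed+(1-\kappa)\Delta<R,
\end{align}
or that the norm is Euclidean and
\begin{align}\label{eq:b}
\sqrt{\ed^2+\Delta^2}<R.
\end{align}
Then $h$ satisfies the exact robust barrier condition on $\cA$ with $\cU_0=\conv\{u_1,\dots,u_N\}$. One can take $\eta$ to be $\min_iL_i$ times the difference between the two sides of \eqref{eq:a} or \eqref{eq:b}, respectively.
\end{proposition}

The proof in \cite{source} applies the input of one nearby demonstration. Proposition~\ref{prop:dyn} uses a mixture of several demonstrated inputs instead. Combining it with Proposition~\ref{prop:geo} and Theorem~\ref{thm:inv} gives our main result.

\begin{theorem}\label{thm:main}
Let $\cU$ be convex, let Assumptions~\ref{ass:model} and~\ref{ass:sensor} hold, and let $h$ satisfy the constraints \eqref{eq:opt} and the condition \eqref{eq:geo1}. Let Assumption~\ref{ass:data} hold for a compact set $\cA\supseteq\bd(\cC)$. Suppose that \eqref{eq:a} holds, or that the norm is Euclidean and \eqref{eq:b} holds. Then $h$ satisfies the exact robust barrier condition on $\cA$, and a regular output feedback law renders the nonempty set $\cC\subset\cS$ robustly invariant. If \eqref{eq:geo2} holds as well, then $\underline\cD\subseteq\cC$.

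In particular, if the model is time-invariant and $\Delta_X\equiv\Delta$, then \eqref{eq:a} holds with $\gd=0$ as soon as $\ed<\kappa\Delta$.
\end{theorem}

To compare with \cite{source}, take a time-invariant model, $\Delta_X\equiv\Delta$, and $\cA=\cC$. Suppose that $L_i\le\Lip_q\Lip_Y$. This is the case if $\Lip_q$ is the chain rule bound $L_i\Lip_{\hat X}$ and $\Lip_{\hat X}\Lip_Y\ge1$. Then \eqref{eq:old} gives $R\ge\epsilon+2\Delta$, which implies \eqref{eq:a} even for the worst value $\ed=\epsilon+\Delta$. On the other hand, no dataset satisfies \eqref{eq:old} when $\gd<\Lip_q\Lip_Y\Delta$.

In the same setting, let $\cA$ be covered by $N_0$ balls of radius $\Delta$. Then $\cA^\sharp$ lies in $N_0$ balls of radius $2\Delta$. By the usual volume bound, it has a $\kappa\Delta/2$-net of at most $N_0(1+8/\kappa)^n$ points. This many suitably placed estimates satisfy \eqref{eq:a} for all $\gd\ge0$ and all values of the Lipschitz constants. The dependence on $n$ remains exponential.

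\section{Limits on the Density of the Data}

We next show that little room is left in \eqref{eq:a} and \eqref{eq:b}. Let the norm be Euclidean, and fix $n$, $m$, and $R\ge\Delta>0$. We call a radius $\epsilon$ \emph{insufficient} if there are a time-invariant system, datasets, and a function $h$ such that
\begin{enumerate}
\item $\Delta_F=\Delta_G=0$, $\Delta_X\equiv\Delta$, $L_i=1$, $\gd=R-\Delta$, and $\cC$ is an ellipsoid;
\item all hypotheses of Theorem~\ref{thm:main} other than \eqref{eq:a} and \eqref{eq:b} hold with $\cA=\cC$ and $\ed=\epsilon$;
\item no continuous law $U$ with values in $\cU$ renders $\cC$ robustly invariant.
\end{enumerate}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $R\ge\Delta>0$.
\begin{enumerate}
\item[(i)] For each $m\ge1$, every $\epsilon>C\big(\sqrt{R^2-\Delta^2}+\Delta/m^2\big)$ is insufficient.
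\item[(ii)] Every $\epsilon>\sqrt{R^2-\Delta^2}$ is insufficient for all sufficiently large $m$.
\end{enumerate}
\end{theorem}

For $R\ge\Delta$, Theorem~\ref{thm:main} applies whenever $\ed<\frac12(\sqrt{R^2-\Delta^2}+\kappa\Delta)$. The largest covering radius that always certifies invariance thus lies between absolute constant multiples of
\[
\sqrt{R^2-\Delta^2}+\frac{\Delta}{\min\{n,m\}\,m^2\ln^2(m+1)}
\qquad\text{and}\qquad
\sqrt{R^2-\Delta^2}+\frac{\Delta}{m^2}.
\]
By (ii), the threshold in \eqref{eq:b} is the best one that does not depend on $m$. The counterexamples use invertible sensors, so they also belong to the setting of \cite{source}. They concern the worst dataset of a given covering radius, and particular datasets may do better.

\section{Algorithmic Implementation}

The training procedure of \cite{source} needs no change, and only its final test is replaced. After checking \eqref{eq:opt}, \eqref{eq:geo1}, and Assumption~\ref{ass:data}, one computes $R$ from \eqref{eq:R} and tests \eqref{eq:a} or \eqref{eq:b}.

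At run time, \eqref{eq:exact} with $z=\hat X(y)$ is a convex semi-infinite constraint on $u$, and Proposition~\ref{prop:dyn} shows that it is feasible for every estimate. Let $L^*$ bound the Lipschitz constants of $B(\cdot,t,u)$ on $\cA$ for $u\in\cU_0$. It then suffices to impose $B\ge\eta$ on an $\eta/(2L^*)$-net contained in $\cA\cap\cB_\Delta(z)$, since each solution in $\cU_0$ satisfies $B\ge\eta/2$ on the whole set; see \cite{cohen} for such reductions. This step uses model evaluations and no further demonstrations. It is, however, more expensive than the single tightened constraint in \cite{source}.

As an illustration, take a time-invariant model with the values $m=1$, $\Delta_X\equiv0.5$, and $\gd=0.01$ from the lane keeping study in \cite{source}. Condition \eqref{eq:old} fails for every dataset unless $\Lip_q\Lip_Y<0.02$. Condition \eqref{eq:a} holds for $\ed\le1/16$, whatever the Lipschitz constants are. This compares the two tests only, and we make no claim about the network trained in that study.

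\section{Conclusion and Summary}

We have shown that sampled ROCBF constraints certify more than a pointwise Lipschitz argument reveals. For time-invariant systems with a convex input set, a constant error bound, and valid Lipschitz bounds, the dynamics constraint needs no margin once the covering radius near the boundary of the learned set is below a fixed fraction of the error bound. For the Euclidean norm and fixed $n\ge2$, the best such fraction is of order $m^{-2}$ up to logarithms. Our constants for $m\ge2$ are far too small for numerical use, so that \eqref{eq:b} is the practical condition in that case. We leave open whether the factor $\min\{n,m\}\ln^2(m+1)$ can be removed.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:inv}}

Choose times $\tau_j$ that are common to $\hat F,\hat G,\Delta_F,\Delta_G$. Consider the slab $\RR^n\times[\tau_j,\tau_{j+1}]$ and the continuous extension of $B$ to it. Since $\cU_0$ is compact, \eqref{eq:exact} is also solvable for this extension at $t=\tau_{j+1}$.

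For $u\in\cU_0$, let $O_u$ consist of those $(z,t)$ in the slab for which $B(\cdot,t,u)>0$ on $\cA\cap\cB_\Delta(z)$. The sets $O_u$ cover the slab, and they are relatively open. Indeed, let $(z_l,t_l)\to(z,t)$ and $\xi_l\in\cA\cap\cB_\Delta(z_l)$ with $B(\xi_l,t_l,u)\le0$. A limit point of $(\xi_l)$ in the compact set $\cA$ then shows that $(z,t)\notin O_u$.

Take a smooth, locally finite partition of unity $(\chi_l)$ with $\chi_l$ supported in $O_{u^l}$, and put $\psi:=\sum_l\chi_lu^l$ for $t\in[\tau_j,\tau_{j+1})$. This function is regular and takes values in $\cU_0$. It satisfies the claimed inequality because $B$ is concave in $u$.

For any such $\psi$, the closed-loop vector field is regular, so solutions exist locally and have right derivatives. Suppose that a solution starts in $\cC$ and leaves it, and let $t^*:=\sup\{t\mid x([0,t])\subseteq\cC\}$. Then $x(t^*)\in\bd(\cC)\subseteq\cD$, and so $h(x(t^*))=0$. By Assumption~\ref{ass:sensor}, $x(t^*)$ lies in $\cA\cap\cB_\Delta(\hat X(y(t^*)))$. By \eqref{eq:B}, the right derivative of $h(x(t))$ at $t^*$ is positive. As $\cD$ is open, the solution remains in $\cC$ shortly after $t^*$, which is a contradiction. Compactness of $\cC$ now implies that solutions exist for all $t\ge0$. \qed

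\section{Proof of Proposition~\ref{prop:geo}}

Each $\xi\in\cN$ is within $\epsilon_\cN$ of some $x\in Z_\cN$, so $h(\xi)\le-\gu+\epsilon_\cN\Lip_h(x,\epsilon_\cN)<0$. Since $\bd(\cD)\subseteq\cN$, we get $\cC=\{\xi\in\overline\cD\mid h(\xi)\ge0\}$. This set is compact and contains $\Zu$. For $x\in\Zu$, the ball $\cB_\epsilon(x)$ lies in $\overline\cD$, and \eqref{eq:geo2} gives $h\ge\gs-\epsilon\Lip_h(x,\epsilon)\ge0$ on it. \qed

\section{Proof of Lemma~\ref{lem:mean}}

We begin by showing that a nearly triangular matrix cannot have small rank.

\begin{lemma}\label{lem:rank}
Let $A$ be a $J\times J$ matrix with entries in $[0,M]$ and rank at most $r<J$. If $A_{ii}\ge3/4$ and $\sum_{j>i}A_{ij}\le1/4$ for all $i$, then $3^J\le(7JM)^r$.
\end{lemma}

\begin{proof}
Write $A=T+E$ with $T$ lower triangular and $E$ strictly upper triangular. Their Frobenius norms satisfy $\|T\|_F\le JM$ and $\|E\|_F^2\le J/16$. Choose an orthonormal basis $b_1,\dots,b_J$ with $Ab_j=0$, i.e., $Tb_j=-Eb_j$, for $j>r$. Then
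\[
(3/4)^J\le\det T\overset{(a)}{\le}\prod_{j}\|Tb_j\|_2\overset{(b)}{\le}(JM)^r\Big(\frac{J}{16(J-r)}\Big)^{(J-r)/2}\le(JM)^r\,4^{r-J}e^{r/2}.
\]
Here $(a)$ is Hadamard's inequality, and $(b)$ applies the arithmetic-geometric mean inequality to the numbers $\|Eb_j\|_2^2$, $j>r$. The claim follows from $4\sqrt e<7$.
\end{proof}

From now on, $r:=m+3\ge4$. Since $K\le4r\ln r+1\le\frac32r^2$ and $4\ln3>4.39$, we have
\begin{align}\label{eq:K}
(14K)^r\le(21r^2)^r<r^{4.39r}<3^K.
\end{align}
By scaling, we assume $\Delta=1$. Let $\mu_k$ be the mass of $a_k$. We call $f\in\cV$ a \emph{witness} for $z$ if $\Lip(f)\le1$ and $f(z)-\mu f\ge1-\kappa$. Constant functions satisfy \eqref{eq:mean}, so each point at which \eqref{eq:mean} fails has a witness.

\subsection{One input}

Let $\mu_1\le\mu_0$, and put $z_j:=a_0+\frac j4(a_1-a_0)$ and $\ell_j(f):=f(z_j)-f(z_{j-1})$. Then $|\ell_j(f)|\le\Lip(f)/2$ for $j=1,\dots,4$, and
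\begin{align}\label{eq:flow}
f(z_k)-\mu f=\mu_0\sum_{j\le k}\ell_j(f)-\mu_1\sum_{j>k}\ell_j(f),\qquad k=0,\dots,4.
\end{align}
As $\dim\cV\le3$, there is a relation $\sum_jc_j\ell_j=0$ on $\cV$ with $c_i=1=\max_j|c_j|$ for some $i$. Subtract $\mu_1\sum_jc_j\ell_j$ from \eqref{eq:flow} for $k=i$, and add it for $k=i-1$. The absolute values of the coefficients of the $\ell_j$ then sum to
\[
\sum_{j<i}(\mu_0-\mu_1c_j)+(\mu_0-\mu_1)+\sum_{j>i}\mu_1(1+c_j)
\quad\text{and}\quad
\sum_{j<i}(\mu_0+\mu_1c_j)+\sum_{j>i}\mu_1(1-c_j),
\]
respectively. These two numbers add up to at most $7\mu_0-\mu_1=7-8\mu_1$, so one of them is at most $7/2-4\mu_1$. For $k=0$, the corresponding sum in \eqref{eq:flow} is $4\mu_1$. One of the three sums is thus at most $7/4$, and the associated point $z_k$ satisfies \eqref{eq:mean} with $1-\kappa=7/8$. It lies on the segment $[a_0,a_1]$, and hence within distance one of an endpoint.

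\subsection{Several inputs and the Euclidean norm}

Move the origin to the barycenter of $\mu$, so that $\sum_k\mu_ka_k=0$ and $\sum_k\mu_k\|a_k\|^2\le1$. Suppose that each point of $P:=\conv\{a_0,\dots,a_m\}$ has a witness. Put $\rho:=\sqrt{2\kappa}$, $Q:=P\cap\cB_\rho(0)$, and $v_k:=a_k/\|a_k\|$, where $v_k$ is any unit vector if $a_k=0$.

\emph{Step 1: A witness nearly peaks at its point, and it descends at nearly unit rate in most directions $v_k$.} A witness for $0$ shows that $\sum_k\mu_k\|a_k\|\ge1-\kappa$. Hence $\sum_k\mu_k(1-\|a_k\|)^2\le2\kappa$, and
\begin{align}\label{eq:shell}
\sum_k\mu_k\big|1-\|a_k\|\big|\le\rho.
\end{align}
Let $f$ be a witness for $z\in Q$. For each $x\in Q$,
\begin{align}\label{eq:quad}
f(x)\le f(a_k)+\tfrac12\big(1+\|a_k-x\|^2\big)\le f(a_k)+\tfrac12\big(1+\|a_k\|^2\big)-\langle a_k,x\rangle+\kappa.
\end{align}
Averaging over $k$ gives $f(x)\le\mu f+1+\kappa$, so that
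\begin{align}\label{eq:peak}
f(x)\le f(z)+2\kappa\quad\text{for all }x\in Q.
\end{align}
Define
\[
d_k(z,f):=f(a_k)-f(z)+\tfrac12\big(1+\|a_k\|^2\big)-\langle a_k,z\rangle+\kappa+2\rho\big|1-\|a_k\|\big|.
\]
If $\tau\ge0$ and $z+\tau v_k\in Q$, then $\tau\le2\rho$, and \eqref{eq:quad} yields
\begin{align}\label{eq:descent}
f(z+\tau v_k)-f(z)+\tau\le d_k(z,f).
\end{align}
The choice $\tau=0$ shows that $d_k(z,f)\ge0$. By \eqref{eq:shell},
\[
\sum_k\mu_kd_k(z,f)\le-(1-\kappa)+1+\kappa+2\rho^2=6\kappa.
\]
Let $E_k$ be the set of $z\in Q$ that have a witness $f$ with $d_k(z,f)\le24\kappa$. This set is compact, since the $1$-Lipschitz members of $\cV$ form a compact set modulo constants. Markov's inequality gives
\begin{align}\label{eq:most}
\sum_{k:\,z\in E_k}\mu_k\ge3/4\quad\text{for each }z\in Q.
\end{align}

\emph{Step 2: Each line parallel to $v_k$ meets $E_k$ in a set of length at most $Ks$, where $s:=96\kappa$.} Otherwise, the pigeonhole principle modulo $s$ gives points $z_0,\dots,z_K\in E_k$ on such a line, ordered along $v_k$, with consecutive distances at least $s$. Let $f_i$ be a witness for $z_i$ with $d_k(z_i,f_i)\le24\kappa$, and put
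\[
A_{ij}:=1+\frac{f_i(z_j)-f_i(z_j-sv_k)}{s}\in[0,2],\qquad1\le i,j\le K.
\]
All points in this formula lie in the convex set $Q$. The rank of $A$ is at most $\dim\cV+1\le r$. By \eqref{eq:peak}, $A_{ii}\ge1-2\kappa/s\ge3/4$. The function $\tau\mapsto f_i(z_i+\tau v_k)+\tau$ is nondecreasing, and the numbers $sA_{ij}$ with $j>i$ are its increments over non-overlapping parts of the segment $[z_i,z_K]$. By \eqref{eq:descent}, they sum to at most $24\kappa=s/4$. Lemma~\ref{lem:rank} now gives $3^K\le(14K)^r$, contrary to \eqref{eq:K}.

\emph{Step 3: A random point of $Q$.} Let $I:=\{k\mid\mu_k\|a_k\|\ge1/(8(m+1))\}$. By \eqref{eq:shell}, the indices outside $I$ have total mass at most $1/8+\rho\le1/4$. With independent standard Gaussian variables $\xi_k$, put
\[
W:=\frac\rho2\sum_{k\in I}\sqrt{\mu_k}\,\xi_kv_k=\sum_kc_ka_k,
\]
where $c_k:=\rho\sqrt{\mu_k}\,\xi_k/(2\|a_k\|)$ for $k\in I$ and $c_k:=0$ otherwise. Since $\mathbb E\|W\|^2\le\rho^2/4$, we have $\mathbb P(\|W\|>\rho)\le1/4$. By Chebyshev's inequality,
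\[
\sum_{k\in I}\mathbb P\big(|c_k|>\mu_k/2\big)\le\sum_{k\in I}\frac{\rho^2\mu_k}{(\mu_k\|a_k\|)^2}\le128(m+1)^2\kappa\le\frac14.
\]
If $|c_k|\le\mu_k/2$ for all $k$, then the weights $c_k+(1-\sum_jc_j)\mu_k$ are nonnegative, sum to one, and represent $W$ as a point of $P$. Thus $\mathbb P(W\in Q)\ge1/2$. On this event, \eqref{eq:most} shows that the indices $k\in I$ with $W\in E_k$ have mass at least $1/2$. Consequently,
\begin{align}\label{eq:low}
\sum_{k\in I}\mu_k\,\mathbb P(W\in E_k)\ge1/4.
\end{align}

\emph{Step 4: Contradiction.} Regard $\Sigma:=\sum_{k\in I}\mu_kv_kv_k^\top$ as an invertible operator on the span of $\{v_k\}_{k\in I}$. This span has dimension at most $\nu:=\min\{n,m\}$, because $a_0,\dots,a_m$ are linearly dependent. The covariance of $W$ is $\kappa\Sigma/2$.

Fix $k\in I$ and condition on the line through $W$ that is parallel to $v_k$. The position of $W$ on this line is Gaussian with variance $\kappa/(2v_k^\top\Sigma^{-1}v_k)$, so its density is at most $\sqrt{v_k^\top\Sigma^{-1}v_k/(\pi\kappa)}$. Therefore,
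\[
\sum_{k\in I}\mu_k\,\mathbb P(W\in E_k)\overset{(a)}{\le}\frac{Ks}{\sqrt{\pi\kappa}}\sum_{k\in I}\mu_k\sqrt{v_k^\top\Sigma^{-1}v_k}\overset{(b)}{\le}96K\sqrt{\frac{\kappa\nu}{\pi}}=\frac{96}{\sqrt{50000\pi}}<\frac14.
\]
Inequality $(a)$ uses Step 2. Inequality $(b)$ uses the Cauchy--Schwarz inequality and $\sum_{k\in I}\mu_kv_k^\top\Sigma^{-1}v_k=\mathrm{tr}(\Sigma^{-1}\Sigma)\le\nu$. This contradicts \eqref{eq:low}.

\subsection{Several inputs and an arbitrary norm}

Move the origin to the center of $\cB$, and number the points so that $\mu_0\ge1/(m+1)$. Put $s_i:=16^{i-2K}$ for $i=0,\dots,2K$, so that $s_0=\kappa$. Each point $s_ia_0$ lies in $\cB$ and within distance one of $a_0$. Suppose that $s_ia_0$ has a witness $f_i$ for every $i\ge1$.

The function $g_i(\tau):=f_i(\tau a_0)-f_i(0)+\tau$ is nondecreasing on $[0,1]$ and satisfies $0\le g_i(\tau)\le2\tau$. We have $f_i(0)-f_i(a_0)=1-g_i(1)$ and $f_i(0)-f_i(a_k)\le1$ for all $k$. Hence $f_i(0)-\mu f_i\le1-\mu_0g_i(1)$. Subtracting this from the witness inequality gives
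\[
g_i(s_i)\ge s_i-\kappa+\mu_0g_i(1).
\]
It follows that $g_i(s_i)\ge\frac{15}{16}s_i$ and $g_i(1)\le(s_i+\kappa)/\mu_0\le2rs_i$.

The $2K\times2K$ matrix $A_{ij}:=(g_i(s_j)-g_i(s_{j-1}))/s_i$ thus has entries in $[0,2r]$, and its rank is at most $r$. Since $g_i(s_{i-1})\le s_i/8$, it satisfies $A_{ii}\ge13/16$ and $\sum_{j<i}A_{ij}\le1/8$. After reversing the order of the indices, Lemma~\ref{lem:rank} gives $3^{2K}\le(28Kr)^r\le(14K)^{2r}$, contrary to \eqref{eq:K}. \qed

\section{Proof of Proposition~\ref{prop:dyn}}

Fix $(z,t)$. If $\cA\cap\cB_\Delta(z)$ is empty, there is nothing to prove. Put $f_i:=B(\cdot,t,u_i)$. By \eqref{eq:dyn}, \eqref{eq:R}, and Assumption~\ref{ass:data}, we have $f_i(x_i)\ge L_iR$. Let $\mu$ be a probability measure on points $a_0,\dots,a_m\in\cA\cap\cB_\Delta(z)$. We claim that $\mu f_i\ge\eta$ for some $i$.

Suppose that \eqref{eq:a} holds. The restrictions of the $f_i$ to $\cB_\Delta(z)$ span a space of Lipschitz functions of dimension at most $m+2$. Lemma~\ref{lem:mean} provides a point $w\in\cA^\sharp\cap\cB_\Delta(z)$, and we choose $i$ with $\|w-x_i\|\le\ed$. Then $\cB_\Delta(z)\subseteq\cB_{2\Delta+\ed}(x_i)$, and
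\[
\mu f_i\overset{(a)}{\ge}f_i(w)-(1-\kappa)\Delta L_i\overset{(b)}{\ge}L_i\big(R-\ed-(1-\kappa)\Delta\big)\ge\eta.
\]
Inequality $(a)$ is \eqref{eq:mean}, and $(b)$ uses the Lipschitz bound between $w$ and $x_i$.

Suppose instead that \eqref{eq:b} holds. Let $w\in\cA^\sharp\cap\cB_\Delta(z)$ be the barycenter of $\mu$, and choose $i$ in the same way. Then
\[
\sum_k\mu_k\|a_k-x_i\|^2=\sum_k\mu_k\|a_k-w\|^2+\|w-x_i\|^2\le\Delta^2+\ed^2.
\]
Since $f_i(a_k)\ge L_i(R-\|a_k-x_i\|)$, Jensen's inequality gives $\mu f_i\ge L_i\big(R-\sqrt{\Delta^2+\ed^2}\big)\ge\eta$. This proves the claim.

The function $(u,\mu)\mapsto\sum_k\mu_kB(a_k,t,u)$ is continuous, concave in $u$, and linear in $\mu$, and both variables range over compact convex sets. The minimax theorem \cite{rockafellar} and the claim give
\[
\max_{u\in\cU_0}\min_kB(a_k,t,u)=\min_\mu\max_{u\in\cU_0}\sum_k\mu_kB(a_k,t,u)\ge\eta.
\]
Thus any $m+1$ of the compact convex sets $\{u\in\cU_0\mid B(x,t,u)\ge\eta\}\subset\RR^m$, indexed by $x\in\cA\cap\cB_\Delta(z)$, have a common point. By Helly's theorem \cite{rockafellar}, all of them have a common point, which is \eqref{eq:exact}. \qed

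\section{Proof of Theorem~\ref{thm:lower}}

It suffices to treat $\Delta=1$, since $h$, $\hat F$, and $\hat G$ can be rescaled by $g(x)\mapsto\Delta g(x/\Delta)$. We first work in the plane. For (i), let $\mu$ be uniform on $a_1=(-1,0)$ and $a_{2,3}=(1/2,\pm\sqrt3/2)$. For (ii), let $\mu$ be uniform on $a_{1,2}=(0,\pm1)$. Put $\varphi(w):=\sum_k\mu_k\|a_k-w\|$ and $b:=R+2$.

We call a function $f:\RR^2\to\RR$ \emph{deceptive} if it is $1$-Lipschitz and $\mu f<0$. A finite family $\cE$ of deceptive functions \emph{has mesh $\delta$} if each point of the plane is within distance $\delta$ of
\[
\Omega:=\{x\mid\|x\|\ge b\}\cup\{x\mid f(x)\ge R\text{ for some }f\in\cE\}.
\]
In Step 1, we show that every $\epsilon>\delta$ is insufficient if some family of mesh $\delta$ spans a space of dimension at most $m-1$. Steps 2 and 3 construct such families.

\emph{Step 1: From a family to a control system.} The function $f_0(x):=\min\{R,\|x\|-2\}$ is deceptive and equals $R$ for $\|x\|\ge b$. We modify the members of $\cE$ so that they also equal $R$ far from the origin. Write $[\cdot]_+$ for the positive part. Let $\Pi(x):=x$ for $\|x\|\le b$ and $\Pi(x):=[2b-\|x\|]_+\,x/\|x\|$ otherwise. This map is $1$-Lipschitz. Choose $M>0$ with $M\ge|R-f(0)|$ for all $f\in\cE$, and put
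\[
\chi(x):=\min\{1,[\|x\|-2b]_+/M\},\qquad\tilde f:=f\circ\Pi+(R-f(0))\chi.
\]
The function $\tilde f$ is $1$-Lipschitz, because $\chi=0$ for $\|x\|\le2b$ and $\Pi=0$ for $\|x\|\ge2b$. It equals $f$ for $\|x\|\le b$ and equals $R$ for $\|x\|\ge2b+M$.

The map $f\mapsto\tilde f-f_0$ is affine, so the functions $\tilde f-f_0$ span a space of dimension at most $m$. Let $\phi=(\phi_1,\dots,\phi_m)$ be a spanning list of this space, and write $\tilde f=f_0+\langle u_f,\phi\rangle$. Let $\cU$ be the convex hull of $0$ and the vectors $u_f$. Then $f_0+\langle u,\phi\rangle$ is deceptive for each $u\in\cU$.

Embed the plane in $\RR^n$, and let $x'=(x^1,x^2)$ denote the first two coordinates of $x$. For $\lambda>2b+M$, put $c:=(\lambda,0,\dots,0)$ and
\[
h(x):=R\Big(1-\frac{(x^1-\lambda)^2}{(\lambda+1)^2}-\beta\sum_{j\ge2}(x^j)^2\Big).
\]
For either measure, there is a $\beta>0$ such that $h(a_k)=0$ for all $k$, and $\beta\to0$ as $\lambda\to\infty$. Let $\alpha$ be the identity, and define
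\[
F=\hat F:=-\frac{x-c}{2}+\frac{(f_0(x')-R)\nabla h(x)}{\|\nabla h(x)\|^2},\qquad
G=\hat G:=\frac{\nabla h(x)\,\phi(x')^\top}{\|\nabla h(x)\|^2}.
\]
The functions $f_0(x')-R$ and $\phi(x')$ vanish near $c$, the only critical point of $h$. Hence $F$ and $G$ extend to locally Lipschitz functions on $\RR^n$. Since $\langle\nabla h(x),-(x-c)/2\rangle=R-h(x)$, we obtain
\[
B(x,t,u)=f_0(x')+\langle u,\phi(x')\rangle.
\]

Let $p=n$, let $\hat X$ be the identity, and let $\Delta_X\equiv1$. Choose finitely many points $y_i=x_i\in\Omega\times\RR^{n-2}$, including $c$, whose open $\epsilon$-balls cover the ellipsoid $\{h\ge0\}$. Then $\cC$ is this ellipsoid and $\cC^\sharp=\cC$. Take $u_i:=0$ if $\|x_i'\|\ge b$, and otherwise $u_i:=u_f$ for some $f\in\cE$ with $f(x_i')\ge R$. Then \eqref{eq:dyn} and Assumption~\ref{ass:data} hold with $L_i=1$ and $\gd=R-1$.

Let $\cS$ be a large ball. As $h$ is negative on the compact set $\cN$, conditions \eqref{eq:unsafe} and \eqref{eq:geo1} hold for a small $\gu$ and a fine net $Z_\cN$. Conditions \eqref{eq:safe} and \eqref{eq:geo2} hold with $\Zu=\{c\}$ and $\gs=R$ if $\lambda$ was chosen large enough.

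Finally, let $U$ be a continuous law with values in $\cU$, and put $u:=U(0,0)$. Since $f_0+\langle u,\phi\rangle$ is deceptive, $B(a_k,0,u)<0$ for some $k$. The sensor $Y(x):=x-a_k$ satisfies Assumption~\ref{ass:sensor}. With this sensor, a solution from $x(0)=a_k\in\bd(\cC)$ has $y(0)=0$ and $\frac{d}{dt}h(x(t))|_{t=0}=B(a_k,0,u)<0$. It therefore leaves $\cC$.

\emph{Step 2: Proof of (ii).} For the two-point measure, $\varphi(w)\ge\sqrt{1+(w^1)^2}$. The cone $R-\|x-w\|$ is hence deceptive whenever $|w^1|>\sqrt{R^2-1}$, and it equals $R$ at $w$. Fix $\delta$ with $\sqrt{R^2-1}<\delta<\epsilon$. The open $\delta$-balls around such points $w$ cover the plane, so finitely many of them cover $\cB_b(0)$. The corresponding cones form a family $\cE$ of mesh $\delta$, and Step 1 applies for all $m>|\cE|$.

\emph{Step 3: Proof of (i).} All implied constants below are absolute. We show that, for each positive $\delta\ge\sqrt{R^2-1}$, there is a family of mesh $C_1\delta$ whose span has dimension at most $C_1/\sqrt\delta$, where $C_1$ is absolute. For $\delta:=\sqrt{R^2-1}+(2C_1/m)^2$, this dimension is an integer not exceeding $m/2$, and so it is at most $m-1$. Part (i) then follows from Step 1.

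For $w$ near $0$, put $e_k:=(a_k-w)/\|a_k-w\|$ and
\[
g_1:=\frac{e_2+e_3}{2},\qquad g_2:=\frac{e_1+e_3}{2},\qquad g_3:=\frac{e_1+e_2}{2},\qquad S_w(x):=\sum_{l=1}^3|\langle g_l,x\rangle|.
\]
At $w=0$, we have $g_l=-a_l/2$, $\varphi=1$, $\nabla\varphi=0$, and the Hessian of $\varphi$ is half the identity. By continuity and Taylor's theorem, there are absolute constants $\tau_*\in(0,1/10]$ and $C_0$ such that the following holds for $\|w\|\le\tau_*$:
\begin{itemize}
\item $\varphi(w)\ge1+\|w\|^2/5$ and $\|\nabla\varphi(w)\|\le\|w\|$;
\item $c_1g_1+c_2g_2+g_3=0$ for some $c_1,c_2\in[1/2,2]$;
\item for each $s>0$, every point of the plane is within $C_0s$ of the lattice
\[
\Lambda_w(s):=\{\zeta\mid c_l\langle g_l,\zeta\rangle\in s\mathbb Z\text{ for }l=1,2\}.
\]
\end{itemize}
The signed sums $\pm g_1\pm g_2\pm g_3$ are the vectors $\pm e_k$ and $\pm(e_1+e_2+e_3)=\mp3\nabla\varphi(w)$. Thus $S_w$ is $1$-Lipschitz and $S_w(x)\ge\langle e_k,x\rangle$ for all $k$.

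If $\delta\ge\tau_*/8$, the empty family has mesh $b\le\delta+3=O(\delta)$. We may therefore assume $\delta<\tau_*/8$, and we note that $R\le1+\delta^2/2$. By convexity, $\varphi(w)\ge1+\tau_*^2/5$ for $\|w\|\ge\tau_*$. For these $w$, the cone $R+\tau_*^2/10-\|x-w\|$ is deceptive and is at least $R$ on $\cB_{\tau_*^2/10}(w)$. We put $O(1)$ such cones into $\cE$, so that $\Omega$ contains all $x$ with $\|x\|\ge\tau_*$.

Next, cover the annulus $4\delta\le\|x\|\le\tau_*$ by discs $\cB_{\|w\|/100}(w)$ centered in it, using $O(1)$ centers for each dyadic range of $\|w\|$. For one such center, put $\tau:=\|w\|$ and $\varrho:=\tau^2/10+\delta/100\le\tau/50$. For each $\zeta\in\Lambda_w(\varrho/C_0)$ with $\|\zeta-w\|\le\tau/20$, we add to $\cE$ the function
\[
f_\zeta(x):=R+\tau^2/10-S_w(x-\zeta).
\]
It is deceptive, since $S_w(a_k-\zeta)\ge\|a_k-w\|+\langle e_k,w-\zeta\rangle$ gives
\[
\mu f_\zeta\le R+\frac{\tau^2}{10}-\varphi(w)+\|\nabla\varphi(w)\|\,\|\zeta-w\|\le\frac{\delta^2}{2}-\frac{\tau^2}{20}<0.
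\]
Moreover, $f_\zeta\ge R$ on $\cB_{\tau^2/10}(\zeta)$. Each point of $\cB_{\tau/100}(w)$ is within $\varrho$ of one of these $\zeta$, and hence within $\delta/100$ of $\Omega$. Taking the remaining disc $\cB_{4\delta}(0)$ into account, the family $\cE$ has mesh $5\delta$.

It remains to count dimensions. On $\Lambda_w(s)$, the linear relation among the $g_l$ forces $\langle g_3,\zeta\rangle\in s\mathbb Z$ as well. For a fixed center $w$, each of the three forms $\langle g_l,\zeta\rangle$ therefore takes only $O(\tau/\varrho)$ values $\theta$. All associated functions $f_\zeta$ lie in the span of the constants and the $O(\tau/\varrho)$ functions $|\langle g_l,x\rangle-\theta|$. Summing over the centers, the span of $\cE$ has dimension
\[
O(1)+O\Big(\sum_{j\in\mathbb Z}\frac{2^j}{4^j+\delta}\Big)=O(\delta^{-1/2}),
\]
as required. \qed

\begin{thebibliography}{99}

\bibitem{source} L.~Lindemann, A.~Robey, L.~Jiang, S.~Das, S.~Tu, and N.~Matni, ``Learning robust output control barrier functions from safe expert demonstrations,'' \emph{IEEE Open J. Control Syst.}, vol.~3, pp.~158--172, 2024. arXiv:2111.09971.

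\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{dean} S.~Dean, A.~J. Taylor, R.~K. Cosner, B.~Recht, and A.~D. Ames, ``Guaranteeing safety of learned perception modules via measurement-robust control barrier functions,'' arXiv:2010.16001, 2020.

\bibitem{rcbf} R.~Nanayakkara, A.~D. Ames, and P.~Tabuada, ``Safety under state uncertainty: Robustifying control barrier functions,'' arXiv:2508.17226, 2025.

\bibitem{backup} D.~E.~J. van Wijk, T.~G. Molnar, S.~Coogan, M.~Majji, A.~D. Ames, and J.~W. Burdick, ``Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error,'' arXiv:2604.19893, 2026.

\bibitem{rober} N.~Rober, Y.~Jia, and J.~P. How, ``Learning-based measurement-robust control barrier functions for obstacle avoidance under state estimation error,'' arXiv:2608.20467, 2026.

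\bibitem{tan} X.~Tan, R.~Nanayakkara, P.~Tabuada, and A.~D. Ames, ``A duality-based optimization formulation of safe control design with state uncertainties,'' arXiv:2603.26999, 2026.

\bibitem{recursive} R.~Nanayakkara, A.~D. Ames, and P.~Tabuada, ``A recursive CBF framework for safety under state uncertainty,'' arXiv:2609.18268, 2026.

\bibitem{robey} A.~Robey, H.~Hu, L.~Lindemann, H.~Zhang, D.~V. Dimarogonas, S.~Tu, and N.~Matni, ``Learning control barrier functions from expert demonstrations,'' arXiv:2004.03315, 2020.

\bibitem{dawson} C.~Dawson, S.~Gao, and C.~Fan, ``Safe control with learned certificates: A survey of neural Lyapunov, barrier, and contraction methods,'' arXiv:2202.11762, 2022.

\bibitem{mulagaleti} S.~K. Mulagaleti and A.~Del Prete, ``Sample efficient certification of discrete-time control barrier functions,'' arXiv:2509.03899, 2025.

\bibitem{cpa} ``Deterministic learned control barrier functions,'' arXiv:2511.20463, 2025.

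\bibitem{alavi} A.~Alavi, M.~Zamani, and S.~Jafarpour, ``Scalable neural safety certification via monotonicity,'' arXiv:2611.11119, 2026.

\bibitem{boffi} N.~M. Boffi, S.~Tu, N.~Matni, J.-J.~E. Slotine, and V.~Sindhwani, ``Learning stability certificates from data,'' arXiv:2008.05952, 2020.

\bibitem{girth} J.~J. Sch\"affer and K.~Sundaresan, ``Reflexivity and the girth of spheres,'' \emph{Math. Ann.}, vol.~184, pp.~163--168, 1970.

\bibitem{russo} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, pp.~77--108, 1934.

\bibitem{artstein} Z.~Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, vol.~7, pp.~1163--1173, 1983.

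\bibitem{attali} D.~Attali, A.~Lieutier, and D.~Salinas, ``Vietoris--Rips complexes also provide topologically correct reconstructions of sampled shapes,'' \emph{Comput. Geom.}, vol.~46, pp.~448--465, 2013.

\bibitem{cohen} M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\bibitem{rockafellar} R.~T. Rockafellar, \emph{Convex Analysis}, Sections 21 and 37. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
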